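# Privacy as a Quadratic Budget in Approval-Based Committee Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which claims to representation a differentially private committee rule can honor, without assuming that the number $n$ of voters is large compared with the number $k$ of seats. In the core, a coalition finances a counterproposal, and each member contributes at most $k/n$ seats. We show that $(\epsilon,\delta)$-differential privacy acts as a second budget, which limits the *Euclidean length* of each member's vector of contributions.

For $\delta>0$ and fixed $\gamma>0$, we give a polynomial-time private rule with the following guarantee. With high probability, there is no objection in which every member's contributions have sum at most $k/((3+\gamma)n)$ and length at most $\epsilon/\mathrm{polylog}(m,1/\delta)$, where $m$ is the number of alternatives. For cohesive groups, a second rule avoids the factor $3+\gamma$: a group of $\ell n/k+\tilde O(\sqrt\ell/\epsilon)$ voters who agree on $\ell$ alternatives has a member with $\ell$ representatives. For $m\ge 8k^3$ and $\delta\le 1/(200nk)$, both the Euclidean limit and the square-root term are optimal up to logarithmic factors, and pure differential privacy requires groups of size $\Omega(\ell/\epsilon)$.

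## 1 Introduction

Proportionality asks a committee to respond to small groups of voters. Differential privacy (DP) asks it to respond very little to any one voter. Li et al. (2024) studied this conflict for approval-based committee (ABC) rules. They proved that pure DP is incompatible with justified representation and its strengthenings, and they bounded how strongly a private rule can favor a proportional committee over a non-proportional one.

Such bounds do not tell a group of voters what it will receive. Later rules give actual representation, but their analysis needs many more voters than seats (Kehne et al., 2025). This assumption can fail when a platform selects thousands of comments, or when a small panel selects a long list of items. Some groups are then entitled to seats but too small to be noticed privately. Larger groups should not lose their guarantees as a result. This leads to our question.

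> *For arbitrary numbers of voters and seats, which coalitions can a private rule represent, and how well?*

### 1.1 Our contributions

Conceptually, we introduce the $(\alpha,\sigma)$-core (Definition 2). It rules out objections in which every member's payments have sum at most $k/(\alpha n)$ and Euclidean length at most $\sigma$. When $\sigma\ge k/(\alpha n)$, it is the usual $\alpha$-approximate core.

Our theoretical results determine the achievable $\sigma$ up to logarithmic factors. The positive results need $\delta>0$ and hold with probability $1-\beta$. Tildes hide logarithmic factors in $m$, $1/\delta$ and $1/\beta$.

- **Core stability (Theorem 3, the main result).** For all $n$ and $k$ and fixed $\gamma>0$, a polynomial-time private rule selects from the $(3+\gamma,\tilde\Omega(\epsilon))$-core. Once $n$ exceeds a threshold of order $\tilde O(k/\epsilon)$, it selects from the ordinary $(2+\gamma)$-core.
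- **Cohesive groups (Theorem 2).** A polynomial-time private rule satisfies extended justified representation with only $\tilde O(\sqrt\ell/\epsilon)$ extra voters required at level $\ell$, for all $\ell$ simultaneously.
- **Optimality (Theorem 1, Corollary 1).** Suppose $m\ge8k^3$ and $\delta\le1/(200nk)$. Then groups need size $\Omega(\sqrt\ell/\epsilon)$, and $\Omega(\ell/\epsilon)$ if $\delta=0$. Moreover, a payment vector with at most $k$ entries, all in $[1/n,1]$, can be accommodated only if its length is $O(\epsilon\sqrt{\log n})$.

Thus, under these assumptions and up to logarithmic factors, a group of $s$ voters who agree on enough alternatives can be promised $\min\{sk/n,\ \epsilon^2s^2\}$ representatives. We do not claim that the factor $3+\gamma$ or the logarithmic factors are optimal.

### 1.2 Related work and discussions

The closest work after Li et al. (2024) is that of Kehne et al. (2025). Their randomized rules are proportional with probability one, and they also analyze these rules under DP. Their stability bounds are $\tilde O(k^3/n)$ for EJR+, a strengthening of extended justified representation, and $\tilde O(k^2/n)$ for approximate EJR+. We allow a small failure probability, obtain guarantees for every ratio $n/k$, and treat the core. Hillebrand et al. (2026) study the margins needed in private single-winner elections.

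Aziz et al. (2017) introduced the core in this setting. Without privacy, Becker et al. (2026) proved that it is nonempty. Like them, we certify stability with personalized prices. They also report a result of Lin and Wang (2026) that the sequential Phragmén rule (see Brill et al., 2017) gives a 2-approximation. Our Lemma 3 is a noisy, capped version of that result, proved here in full. The new difficulty is that a Euclidean budget cannot be transferred between voters. We handle it with an ascending process in the spirit of auction algorithms (Bertsekas, 1988).

Charging a participant only for the selections that serve her goes back to Gupta et al. (2010). The idea was developed by Kaplan et al. (2021), Cohen and Lyu (2023), and Ghazi et al. (2024), and Feldman and Zrnic (2021) track individual squared sensitivities. Lemma 1 is a weighted form of these ideas. Theorem 1 uses fingerprinting (Bun et al., 2014) with Beta priors, as in Steinke and Ullman (2017).

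## 2 Preliminaries

There is a set $A$ of $m\ge3$ alternatives and a set $N$ of $n$ voters. Voter $i$ submits a ballot $P_i\subseteq A$, and her utility for $W\subseteq A$ is $u_i(W)=|P_i\cap W|$. An ABC rule maps a profile $P$ to a random committee of size $k\le m$. The numbers $n,m,k$ are public. We write $x_+=\max\{x,0\}$.

**Definition 1 ($(\epsilon,\delta)$-DP).** A rule $f$ is $(\epsilon,\delta)$-DP if, for all profiles $P,P'$ that differ in one ballot and every set $O$ of outcomes,
$$\mathbb P[f(P)\in O]\le e^\epsilon\,\mathbb P[f(P')\in O]+\delta .$$

We assume $0<\epsilon\le1$. In positive results, $\delta,\beta\in(0,1/2)$. Running times count real arithmetic operations and biased coin flips as single steps.

**Axioms.** We use two axioms of Aziz et al. (2017), the second in approximate form.

- **Extended justified representation (EJR).** Every group of at least $\ell n/k$ voters with $\ell$ commonly approved alternatives has a member with $u_i(W)\ge\ell$.
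- **$\alpha$-core.** An *objection* to $W$ is a pair $(S,T)$, with $\emptyset\ne S\subseteq N$ and $T\subseteq A$, such that $u_i(T)>u_i(W)$ for all $i\in S$. The committee is in the $\alpha$-core if no objection has $|T|\le |S|k/(\alpha n)$.

All our guarantees are preserved when alternatives are added to $W$. Each of our rules therefore builds a set and then pads or truncates it to size $k$ in a fixed order. Truncation occurs only in the failure event.

## 3 Tradeoffs Between DP and Cohesive Representation

This section treats groups that agree on a set of alternatives. As in Li et al. (2024), an *upper bound* limits what private rules can achieve, and a *lower bound* is attained by a mechanism. Omitted proofs are in Appendix A.

### 3.1 The incompatibility

**Theorem 1 (Cohesive groups, upper bound).** *Let $m\ge8k^3$, $0\le\delta\le1/(200nk)$, $1\le\ell\le k$ and $1\le s\le n$. Suppose that*
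$$s\le \frac{\max\{1,\sqrt\ell/100\}}{\epsilon},\qquad\text{or that}\qquad \delta=0\ \text{ and }\ s\le\frac\ell\epsilon .$$
*For every $(\epsilon,\delta)$-DP rule, there is a profile in which $s$ voters commonly approve $\ell$ alternatives and, with probability at least $1/2$, each of them has utility below $\ell$.*

*Proof sketch.* Give each alternative a random popularity, usually close to zero. A committee of expected total popularity $\mu$ has total correlation about $\mu$ with the group's ballots. Privacy limits each ballot's share to about $\epsilon\sqrt\mu$, so $\mu$ is at most of order $\epsilon^2s^2$. ∎

Taking $\ell=1$ shows that, under these assumptions, a constant approximation of the ordinary core needs $n=\Omega(k/\epsilon)$.

### 3.2 Private tests

Our mechanisms read the profile only through *tests*. A test consists of a nonnegative weight function $w$ on ballots, a threshold $\theta$, and one of the questions "$X\ge\theta$?" and "$X\le\theta$?", where $X=\sum_iw(P_i)$. It *fires* if it is answered yes. Each test is determined by the previous answers.

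A procedure has *exposure at most $\omega$* if, for every sequence of answers and every ballot $D$,
$$\sum_{\text{fired tests}}w(D)^2\le\omega^2 .$$
Tests that do not fire are not counted. Put
$$\tau(K)=\frac{4\ln(2/\delta)\ln(K/\beta)}{\epsilon}.$$

**Lemma 1.** *Suppose a procedure makes at most $K$ tests and has exposure at most $\omega$. Its tests can be answered so that the sequence of answers is $(\epsilon,\delta)$-DP and, with probability at least $1-\beta$, every test with $|X-\theta|\ge\omega\tau(K)$ is answered correctly.*

### 3.3 DP against EJR

We first apply Lemma 1 to the greedy rule of Brill and Peters (2023). We use the quota $n/(k+1)$, as do Kehne et al. (2025). Let $\tau=\tau(km)$.

**Mechanism 1 (Greedy rule with square-root margins).** Start with $W=\emptyset$. For $\ell=k,k-1,\dots,1$, go through the alternatives $c\notin W$:

1. Set $w(D)=1/\sqrt\ell$ if $c\in D$ and $|D\cap W|<\ell$, and $w(D)=0$ otherwise.
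2. Test whether $X\ge\sqrt\ell\,n/(k+1)+\tau$. If the test fires, add $c$ to $W$.

**Theorem 2 (Cohesive groups, lower bound).** *Mechanism 1 is $(\epsilon,\delta)$-DP. With probability at least $1-\beta$, the following holds for every $\ell\le k$. Every group of at least*
$$\frac{\ell n}{k+1}+2\tau\sqrt\ell$$
*voters who commonly approve $\ell$ alternatives, or one unelected alternative, has a member with $u_i(W)\ge\ell$.*

*Proof.* Suppose a ballot has positive weight in fired tests at levels $\ell_1\ge\dots\ge\ell_j$. At the last of these it already approves $j-1$ winners, so $j\le\ell_j$. Hence $\sum_t1/\ell_t\le1$, and Lemma 1 applies with $\omega=1$.

Assume the accuracy event of that lemma. A fired test at level $\ell$ counts more than $\ell n/(k+1)$ voters. Charge each of them $1/\ell$. Every winner collects more than $n/(k+1)$, and every voter pays at most 1, so $|W|\le k$.

A test that does not fire counts fewer than $\ell n/(k+1)+2\tau\sqrt\ell$ voters, and this count cannot increase later. This proves the claim for groups with a common unelected alternative. If a group's $\ell$ common alternatives are all elected, the claim is immediate. ∎

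## 4 Tradeoffs Between DP and Core Stability

We now allow coalitions whose members approve different parts of a proposal and have different utilities. Omitted proofs are in Appendix B.

**Definition 2 ($(\alpha,\sigma)$-core).** A *funded objection* is an objection $(S,T)$ together with payments $z_{ic}\ge0$, for $i\in S$ and $c\in P_i\cap T$, such that $\sum_iz_{ic}=1$ for every $c\in T$. A committee is in the $(\alpha,\sigma)$-core if no funded objection satisfies
$$\|z_i\|_1\le\frac{k}{\alpha n}\quad\text{and}\quad\|z_i\|_2\le\sigma\qquad\text{for all }i\in S .$$

A smaller $\alpha$ and a larger $\sigma$ give a stronger axiom. For example, $s$ voters who split the cost of $\ell$ common alternatives equally have $\|z_i\|_1=\ell/s$ and $\|z_i\|_2=\sqrt\ell/s$.

**Proposition 1.** *The $\alpha$-core is contained in the $(\alpha,\sigma)$-core. The two are equal if $\sigma\ge k/(\alpha n)$.*

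The choice of the Euclidean norm is explained by Theorem 1, which excludes long payment vectors of any shape.

**Corollary 1 (Core, upper bound).** *Let $m\ge8k^3$ and $\delta\le1/(200nk)$. Let $z$ have at most $k$ entries, all in $[1/n,1]$, with $\|z\|_2\ge200\epsilon\sqrt{2+\log_2n}$. For every $(\epsilon,\delta)$-DP rule there is a profile on which, with probability at least $1/2$, the committee has a funded objection whose payment vectors are all coordinatewise at most $z$, up to relabeling coordinates.*

Our main theorem matches this up to logarithmic factors.

**Theorem 3 (Core, lower bound).** *For every $\gamma\in(0,1]$ and all $n,m,k$, there is an $(\epsilon,\delta)$-DP rule, running in time polynomial in $n$, $m$ and $1/\gamma$, whose committee is in the $(3+\gamma,\sigma)$-core with probability at least $1-\beta$. Here*
$$\sigma=\Omega\!\left(\frac{\gamma^7\,\epsilon}{\log^5m\,\log(1/\delta)\,\log(m/(\beta\gamma))}\right).$$
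*If $n\ge Ck\log(1/\delta)\log(m/(\beta\gamma))/(\gamma\epsilon)$ for an absolute constant $C$, the committee is in the $(2+\gamma)$-core with the same probability.*

The rule has two stages. The second is Phragmén's rule with a cap on balances, which keeps the exposure small. A cap can leave voters with money that they cannot spend. In an objection, this money could pay for existing winners and so free the money of other voters. The first stage deals with this in advance, by electing the alternatives that such spare money can finance.

Fix the parameters
$$\eta=\frac1{\lceil64/\gamma\rceil},\quad L=\lceil\ln(4m^2)\rceil,\quad H=\frac{2L^2}\eta,\quad U=\frac H\eta,\quad Q=\frac{4U^2}\eta,$$
$$\omega=\frac{\eta}{2\tau(m^2Q)},\qquad \sigma=\frac{\eta\omega}{32LQ}.$$
All tests below have threshold 1. A run is *accurate* if every test with $|X-1|\ge\eta$ is answered correctly.

Each voter will own several *accounts*. An account $a$ has its owner's ballot $P_a$, a budget $b_a$, and a payment scale $\kappa_a$. A voter's weight in a test is the sum of her accounts' weights. We write $a\sim c$ if $c\in P_a$. A family of accounts is *regular* if
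$$Q\kappa_a\le b_a\le m^2\kappa_a\ \text{ for all }a,\qquad B:=\sum_ab_a\le k/2 .$$

### 4.1 The first stage

Let $\varphi(x)=e^x$ for $x\le0$ and $\varphi(x)=1+x$ for $x\ge0$. The public state is a set $W_1$ with a *level* $\lambda_c$ for each $c\in W_1$. In any state, let $h_a$ be the least $h\ge0$ such that
$$\sum_{c\in P_a\cap W_1}\kappa_a\varphi(\lambda_c-h)\le b_a .$$
Account $a$ pays $p_{ac}=\kappa_a\varphi(\lambda_c-h_a)$ to each $c\in P_a\cap W_1$, and $c$ receives $X_c=\sum_{a\sim c}p_{ac}$. These quantities are recomputed whenever the state changes. If $h_a>0$, the account spends exactly $b_a$.

**Mechanism 2 (Ascending levels).** Start with $W_1=\emptyset$. For $x=-L,-L+\eta,\dots,H$, go through the alternatives $c\notin W_1$ and test whether
$$\sum_{a\sim c}\kappa_a\varphi(x-h_a)\ge1 .$$
Whenever such a test fires, do the following before continuing.

1. *Admission.* Add $c$ to $W_1$ with $\lambda_c=x$.
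2. *Raising.* Test whether $X_{c'}\le1$ for every $c'\in W_1$ with $\lambda_{c'}<U$. Then increase by $\eta$, simultaneously, the levels of those whose tests fired. Repeat this step until none fires.

**Lemma 2.** *Let the accounts be regular. On every sequence of answers, the squared weights of account $a$ in fired tests sum to at most $Q\kappa_ab_a$, whatever its ballot. At the end of an accurate run:*

1. *$X_c\le1+3\eta$ for every $c\in W_1$;*
2. *$\sum_{a\sim c}\kappa_a\varphi(H-h_a)\le1+\eta$ for every $c\notin W_1$;*
3. *$|W_1|\le(1+\eta)B/(1-8\eta)$.*

*Proof sketch.* Later admissions can take money away from earlier winners. However, a winner stays almost fully paid until it has climbed from level at most $H$ to level $U=H/\eta$. A convex potential records this climb and bounds the total shortfall. The same potential bounds the exposure. ∎

### 4.2 The second stage

Each account now receives a fresh income $I_a$, with $\sum_aI_a\le k$, and has a balance cap $C_a$.

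**Mechanism 3 (Capped Phragmén).** Start with $W_2=\emptyset$ and zero balances. Repeat the following $k/\eta$ times.

1. Deposit $\eta I_a/k$ in each account, discarding any balance above $C_a$.
2. Go through the alternatives $c\notin W_1\cup W_2$ and test whether the balances of the accounts $a\sim c$ sum to at least 1. If the test fires, add $c$ to $W_2$ and reset those balances to zero.

Let $W=W_1\cup W_2$. Let $q_{ac}$ be the balance that $a$ gives up when $c\in W_2$ is elected. Let $R_a$ be the average of its balances immediately after the deposits. We say that $a$ *prefers* $T$ if $|P_a\cap T|>|P_a\cap W|$.

**Lemma 3.** *On every sequence of answers, the squared weights of account $a$ in fired tests sum to at most $C_aI_a$, whatever its ballot. In an accurate run:*

1. *$|W_2|\le\sum_aI_a/(1-\eta)$;*
2. *$\sum_{a\sim c}q_{ac}\le1+2\eta$ for $c\in W_2$, and $\sum_{a\sim c}R_a\le1+2\eta$ for $c\notin W$;*
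3. *if $a$ prefers $T$, and either $R_a<\eta C_a/2$ or $C_a\ge I_a$, then*
$$\sum_{c\in P_a\cap T\cap W_2}q_{ac}+|(P_a\cap T)\setminus W|\,R_a\ \ge\ (1-\eta)^2I_a/2 .$$

### 4.3 Combining the stages

**Lemma 4.** *For regular accounts, run Mechanism 2 and then Mechanism 3 with $I_a=2b_a$ and $C_a=Q\kappa_a$. Suppose the run is accurate, and let $T$ be preferred by every account in a nonempty set $\mathcal S$. Then there are no payments $z_{ac}$, for $a\in\mathcal S$ and $c\in P_a\cap T$, such that*
$$0\le z_{ac}\le\kappa_a,\qquad\sum_cz_{ac}\le(1-3\eta)b_a,\qquad\sum_az_{ac}\ge1+3\eta\ \text{ for all }c\in T .$$

*Proof sketch.* The two stages supply personalized prices that sum to at most $1+3\eta$ on each alternative. We discount the alternatives at low levels. An account with small $R_a$ cannot afford $T$ by Lemma 3. An account with large $R_a$ cannot afford it because its first-stage payments nearly maximize discounted spending. ∎

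It remains to cover a Euclidean budget by a few accounts.

**Mechanism 4 (The private rule).** Use the first applicable case.

1. If $k/n\le\omega$, set $W_1=\emptyset$ and run Mechanism 3 with one account per voter and $I_a=C_a=(1-\eta)k/n$.
2. If $\sigma<1/n$, return a fixed committee.
3. Otherwise set
$$b_0=\frac{(1-10\eta)k}{3n},\qquad\kappa_0=\frac{16Q\sigma^2}{\eta b_0},\qquad b_j=\frac{\eta b_0}{2^j},\quad\kappa_j=2^j\kappa_0\quad(j\ge1).$$
Let $J\ge0$ be least with $\kappa_J\ge2\sigma$. Give every voter the accounts $(b_j,\kappa_j)$ for $0\le j\le J$, and run both stages as in Lemma 4.

*Proof sketch for Theorem 3.* Assign each payment in an objection to an account according to its size. The Euclidean bound makes the large payments fit into accounts $1,\dots,J$, whose total budget is at most $\eta b_0$. Lemma 4 then excludes the objection. Lemmas 2 and 3 bound the committee size and the exposure. ∎

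## 5 Conclusion and Future Work

Approximate differential privacy limits a coalition much as a quadratic cost on its members' contributions would. One efficient rule honors all objections within this limit, up to a constant factor in the seat budget and logarithmic factors in the Euclidean budget. When alternatives are plentiful and $\delta$ is small, the limit is necessary up to logarithmic factors.

The main open question is whether $3+\gamma$ can be reduced to $1+\gamma$. Theorem 2 shows that no multiplicative loss is needed for cohesive groups. The logarithmic factors in Theorem 3 are also too large for practical use.

## References

- H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, T. Walsh (2017). Justified representation in approval-based committee voting. *Social Choice and Welfare*.
- P. Becker, M. Greger, D. Peters (2026). Existence of the core in approval-based committee elections. arXiv:2609.11912.
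- D. Bertsekas (1988). The auction algorithm: A distributed relaxation method for the assignment problem. *Annals of Operations Research*.
- M. Brill, R. Freeman, S. Janson, M. Lackner (2017). Phragmén's voting methods and justified representation. *AAAI*.
- M. Brill, J. Peters (2023). Robust and verifiable proportionality axioms for multiwinner voting. *EC*.
- M. Bun, J. Ullman, S. Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- E. Cohen, X. Lyu (2023). The target-charging technique for privacy analysis across interactive computations. *NeurIPS*.
- V. Feldman, T. Zrnic (2021). Individual privacy accounting via a Rényi filter. *NeurIPS*.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon (2024). Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*.
- A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar (2010). Differentially private combinatorial optimization. *SODA*.
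- Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn, P. Vajanopath (2026). Decisive margins in differentially private voting. arXiv:2608.18772.
- H. Kaplan, Y. Mansour, U. Stemmer (2021). The sparse vector technique, revisited. *COLT*.
- G. Kehne, U. Schmidt-Kraepelin, K. Sornat (2025). Robust committee voting, or the other side of representation. arXiv:2506.18643.
- Z. Li, Z. Guo, L. Xia, Y. Cao, H. Wang (2024). Differentially private approval-based committee voting. arXiv:2401.10122.
- Lin and C. Wang (2026), as cited in Becker et al. (2026).
- T. Steinke, J. Ullman (2017). Tight lower bounds for differentially private selection. *FOCS*.

## A Missing Proofs in Section 3

### Proof of Theorem 1

Fix the ballots of the other $n-s$ voters. We use group privacy: changing at most $g$ ballots gives parameters $(g\epsilon,\ ge^{g\epsilon}\delta)$.

**Small groups and pure DP.** Let all $s$ voters approve exactly a uniformly random $\ell$-set $T$. A committee independent of $T$ contains it with probability at most $(k/m)^\ell\le8^{-\ell}$. Comparing with a fixed profile gives
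$$\mathbb P[T\subseteq W]\le e^{s\epsilon}(8^{-\ell}+s\delta).$$
This is below $1/2$ if $s\le1/\epsilon$, and also if $\delta=0$ and $s\le\ell/\epsilon$. In both cases some fixed $T$ proves the claim.

**The remaining case.** Now $1<\epsilon s\le\sqrt\ell/100$, so $\ell>10^4$. Put $g=\lfloor1/\epsilon\rfloor$ and split the group into $r=\lceil s/g\rceil$ blocks of size at most $g$. Then $r\le3\epsilon s\le0.03\sqrt\ell$. All voters in a block cast the same ballot. The rule is $(1,\delta')$-DP with respect to one block, where $\delta'=eg\delta$ and $rk\delta'\le 2esk\delta\le0.03$.

Draw independent $\pi_c\sim\mathrm{Beta}(1/k,1)$. Given these, block $i$ approves $c$ independently with probability $\pi_c$. Let $x_{ic}$ be the indicator of this approval. If the rule does not accept empty ballots, it receives a fixed ballot in their place. Define
$$\mu=\mathbb E\sum_{c\in W}\pi_c,\qquad Z_i=\sum_{c\in W}(x_{ic}-\pi_c).$$

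The posterior mean of $\pi_c$ given the ballots is $(1/k+\sum_ix_{ic})/(1/k+1+r)$. Since $W$ depends on $\pi$ only through the ballots and $|W|=k$,
$$\sum_i\mathbb EZ_i=(1+1/k)\mu-1\ge\mu-1 .$$

Let $W'$ be the output when the ballot of block $i$ is resampled. Let $Z_i'=\sum_{c\in W'}(x_{ic}-\pi_c)$, using the original $x_{ic}$. Given $(\pi,W')$, this variable has mean zero and variance at most $\sum_{c\in W'}\pi_c$. Also, $(\pi,W')$ has the same law as $(\pi,W)$. Hence $\mathbb E(Z_i')_+\le\sqrt\mu/2$.

Since $(Z_i)_+\in[0,k]$, privacy gives $\mathbb EZ_i\le e\sqrt\mu/2+k\delta'$. Therefore $\mu\le2+1.4r\sqrt\mu$, and
$$\mu\le4+2r^2\le6r^2\le0.0054\,\ell .$$
By Markov's inequality, $\sum_{c\in W}\pi_c\le\ell/8$ except with probability at most $0.05$.

For each block, the same comparison with $W'$ and a Chernoff bound give
$$\mathbb P\Big[\sum_{c\in W}x_{ic}\ge\ell\ \text{ and }\ \sum_{c\in W}\pi_c\le\ell/8\Big]\le e(e/8)^\ell+\delta' .$$
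These probabilities sum to less than $0.04$.

Finally, each alternative is approved by all blocks, independently, with probability $\mathbb E\pi_c^r=1/(1+kr)\ge1/(2k^2)$. The number of such alternatives is binomial with mean at least $4\ell$. By Chebyshev's inequality, it is at least $\ell$ except with probability at most $0.01$.

Thus, with probability at least $0.9$, the group has $\ell$ common alternatives and all its members have utility below $\ell$. Averaging gives the required profile. ∎

### Proof of Lemma 1

Put $\rho=\ln(2/\delta)/\epsilon\ge1$ and $\xi=1/(4\rho\omega)$. Let the test "$X\ge\theta$?" fire with probability $1/(1+e^{-\xi(X-\theta)})$. For the opposite question, reverse the sign of $X-\theta$. A test with $|X-\theta|\ge\omega\tau(K)$ errs with probability at most $e^{-\xi\omega\tau(K)}=\beta/K$. This proves the accuracy claim.

For privacy, let $P'$ arise from $P$ by replacing ballot $D$ with $D'$. Fix the answers so far. Let $\pi$ be the probability that the next test fires under $P$, and let $F$ indicate that it does. The log-odds of firing under the two profiles differ by $\Delta=\pm\xi(w(D)-w(D'))$.

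Any test can fire, so all weights lie in $[0,\omega]$. Thus $x=\rho\Delta$ satisfies $|x|\le1/4$. The log-likelihood ratio of the answer is
$$\Lambda=\Delta F+\ln(1-\pi+\pi e^{-\Delta})\le\Delta F+\pi(-\Delta+\Delta^2).$$
For $|x|\le1/4$ we have $e^{x-3x^2}\le1+x-x^2$. Therefore, under $P$,
$$\mathbb E\,e^{\rho\Lambda-3x^2F}\le e^{\pi(-x+x^2)}\big(1+\pi(x-x^2)\big)\le1 .$$

Multiply these conditional bounds over all tests. On every sequence of answers, $3\sum x^2F\le6\rho^2\xi^2\omega^2=3/8$. Hence $\mathbb Ee^{\rho\sum\Lambda}\le e^{3/8}<2$. By Markov's inequality, the total privacy loss exceeds $\epsilon$ with probability at most $2e^{-\rho\epsilon}=\delta$. This implies $(\epsilon,\delta)$-DP. ∎

## B Missing Proofs in Section 4

### Proof of Proposition 1

Summing the payments in a funded objection with $\|z_i\|_1\le k/(\alpha n)$ gives $|T|\le|S|k/(\alpha n)$. This proves the inclusion.

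Conversely, take an objection with $|T|\le|S|k/(\alpha n)$ and $|T|$ minimal. Suppose the supporters $S'\subseteq S$ of some $T'\subseteq T$ satisfy $|S'|k/(\alpha n)<|T'|$. Then $S\setminus S'$ is nonempty, and $(S\setminus S',T\setminus T')$ is a smaller objection satisfying the same size bound. This contradicts minimality.

The fractional form of Hall's theorem therefore funds $T$ with $\|z_i\|_2\le\|z_i\|_1\le k/(\alpha n)$. ∎

### Proof of Corollary 1

Round each entry of $z$ down to the nearest number $1/s$, where $s\le n$ is a power of two or equals $n$. This loses at most a factor of two, and there are at most $2+\log_2n$ possible values. Some value $1/s$ therefore occurs $\ell\le k$ times with $\sqrt\ell/s\ge100\epsilon$.

Apply Theorem 1. In the failure event, the $s$ voters object with $\ell$ common alternatives, and each pays $1/s$ for each of them. ∎

### Proof of Lemma 2

**Facts about one account.** We drop the subscript $a$. These facts hold for every ballot and every sequence of answers. For $x\le U$,
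$$\frac1{1+U}\le\frac{\varphi'(x)}{\varphi(x)}\le1 .$$
Every payment and every test weight is at most $\kappa(1+U)\le2U\kappa$.

The number $h$ never decreases, and each admission or raising step increases it by at most $\eta$. For a raising step, this is immediate from the definition. After an admission, the spending evaluated at $h+\eta$ is at most
$$\big(b+\kappa(1+U)\big)e^{-\eta/(1+U)}\le b,$$
because $b\ge Q\kappa\ge(1+U)^2\kappa/\eta$.

In every state we also have
$$\sum_cp_c(h-\lambda_c)_+\le2Lb.\tag{1}$$
Indeed, the terms with $h-\lambda_c\le L$ contribute at most $Lb$. The others contribute at most $m\kappa Le^{-L}\le Lb$.

**The potential.** Let $\Psi(x)=\int_{-\infty}^x\varphi$. This function is convex, and $\varphi(x)\le\Psi(x)\le(1+x_+)\varphi(x)$. Define
$$G=\min_{t\ge0}\Big(bt+\kappa\sum_{c\in P_a\cap W_1}\Psi(\lambda_c-t)\Big).$$
Initially $G=0$. The minimum is attained at $t=h$, and $bh=h\sum_cp_c$. Together with (1), this gives
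$$G\le\sum_cp_c\big(\lambda_c+1+(h-\lambda_c)_+\big)\le\sum_cp_c\lambda_c+3Lb\le2Ub.\tag{2}$$

Let primes denote values after a step. In a raising step, convexity gives
$$G'\ge G+\sum_cp_c(\lambda'_c-\lambda_c)+(h'-h)\Big(b-\sum_cp_c\Big)\ge G+\eta\sum_{c\text{ raised}}p_c .\tag{3}$$
When an approved alternative is admitted at level $x$,
$$G'\ge G+\kappa\Psi(x-h')\ge G+e^{-\eta}\kappa\varphi(x-h).$$

In both cases, $G$ increases by at least $\eta$ times the account's total weight in the tests that fired. By (2), these weights sum to at most $2Ub/\eta$ over the whole run. Their squares sum to at most $4U^2\kappa b/\eta=Q\kappa b$.

**Parts 1 and 2.** Assume the run is accurate. At $x=-L$, every tested admission total is at most $Be^{-L}\le1$. An alternative that is not admitted has total below $1+\eta$ when tested. Advancing $x$ multiplies this total by at most $e^\eta$, and increases in the $h_a$ only reduce it.

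Likewise, a winner is raised only if $X_c<1+\eta$, and raising multiplies $X_c$ by at most $e^\eta$. Since $e^\eta(1+\eta)\le1+3\eta$, part 1 follows. The sweep with $x=H$ gives part 2.

**Part 3.** We claim that, at all times,
$$X_c\ge\zeta:=1-2\eta\qquad\text{for all }c\in W_1\text{ with }\lambda_c<U.\tag{4}$$

Just before an admission, all these winners have totals above $1-\eta$, because no test fired in the last raising step. The entering alternative also has total above $1-\eta$. The admission multiplies each total by at least $e^{-\eta}$, so (4) holds afterwards.

In a raising step, a raised winner loses nothing, since each $h_a$ grows by at most $\eta$. Every other winner below level $U$ had total above $1-\eta$ and keeps at least an $e^{-\eta}$ fraction of it. This proves (4).

Every winner was admitted at level at most $H$. Sum (3) over all accounts and steps, and use (4) and (2). In the final state,
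$$\zeta\sum_{c\in W_1}(\lambda_c-H)\le\sum_aG_a\le\sum_{c\in W_1}\lambda_cX_c+3LB .$$
Hence $\sum_c\lambda_c(\zeta-X_c)\le H|W_1|+3LB$.

If $X_c<\zeta$, then $\lambda_c=U$ by (4). Otherwise $\lambda_c(\zeta-X_c)\ge-5\eta U$ by part 1. Since $3L\le H=\eta U$, we obtain
$$\sum_c(\zeta-X_c)_+\le6\eta|W_1|+\eta B .$$
Finally, $\sum_cX_c\le B$. Thus $\zeta|W_1|\le B+6\eta|W_1|+\eta B$, which is part 3. ∎

### Proof of Lemma 3

An account's weights in fired tests are the $q_{ac}$. Each is at most $C_a$, and they sum to at most $I_a$. This bounds the sum of their squares.

In an accurate run, each winner collects more than $1-\eta$, which gives part 1. A rejected alternative has total below $1+\eta$, and one round of deposits adds at most $\eta$. So every unelected alternative always has total at most $1+2\eta$. This gives part 2.

For part 3, drop the subscript $a$ and put $d=|(P_a\cap T)\setminus W|$. Since the account prefers $T$,
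$$d\ge1+|(P_a\cap W)\setminus T|.\tag{5}$$

The resets divide the account's deposits into stretches, some possibly empty. There is one stretch for each approved member of $W_2$, and one final stretch. Call the total deposited during a stretch its *length*. The lengths sum to $I$.

A stretch of length $y$ contributes at least $I^{-1}\int_0^y\min\{t,C\}\,dt$ to $R$. This is $y^2/(2I)$ if $y\le C$, and at least $yC/(2I)$ otherwise. Under either hypothesis of part 3, the stretches longer than $C$ therefore have total length at most $\eta I$.

Consider the remaining stretches. Let $y_1$ be the total length of those that end with the election of a member of $T$, and $y_2$ the total length of the others. The first kind contributes $y_1$ in payments. By (5), there are at most $d$ stretches of the second kind, so Cauchy–Schwarz gives $dR\ge y_2^2/(2I)$. Since $(1-\eta)I\le y_1+y_2\le I$,
$$y_1+\frac{y_2^2}{2I}\ge\frac{(y_1+y_2)^2}{2I}\ge\frac{(1-\eta)^2I}2 .\qquad∎$$

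### Proof of Lemma 4

All first-stage quantities refer to the final state of that stage. For $a\sim c$, define the price
$$\pi_{ac}=\begin{cases}p_{ac},&c\in W_1,\\ q_{ac}+\kappa_a\mathbf 1[h_a\le H/2],&c\in W_2,\\ R_a,&c\notin W.\end{cases}$$
For $c\in W_2$, Lemma 2(2) bounds the sum of the indicator terms by $(1+\eta)/(1+H/2)\le\eta$. With Lemmas 2(1) and 3(2), this gives
$$\sum_{a\sim c}\pi_{ac}\le1+3\eta\qquad\text{for every }c\in A.\tag{6}$$

Define the discount
$$v(\lambda)=\exp\!\big(-\tfrac\eta L(H/2-\lambda)_+\big).$$
Put $v_c=v(\lambda_c)$ for $c\in W_1$, and $v_c=1$ otherwise. Suppose payments $z$ as in the statement exist. We show that every $a\in\mathcal S$ satisfies
$$E_a:=\sum_{c\in P_a\cap T}v_c(\pi_{ac}-z_{ac})>0 .$$
This is a contradiction, since (6) and $\sum_az_{ac}\ge1+3\eta$ imply $\sum_{a\in\mathcal S}E_a\le0$. Fix $a$ and drop its subscript.

**Case 1: $R<\eta C/2$.** All alternatives outside $W_1$ have $v_c=1$. Lemma 3(3), with $I=2b$, gives
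$$E\ge(1-\eta)^2b-(1-3\eta)b>0 .$$

**Case 2: $R\ge\eta C/2$.** Then $R\ge2U\kappa$. So $R$ is at least $2\kappa$ and at least every first-stage payment of the account. Put $t=v(h)$ and write
$$E=\sum_{c\in P_a\cap T}(v_c-t)(\pi_c-z_c)+t\sum_{c\in P_a\cap T}(\pi_c-z_c).\tag{7}$$

Suppose $v_c>t$. Then $h<H/2$, and either $c\notin W_1$ or $\lambda_c>h$. In both situations $\pi_c\ge\kappa\ge z_c$. The corresponding term in the first sum is nonnegative.

Suppose $v_c<t$. Then $c\in W_1$ and $t-v_c\le t\eta(h-\lambda_c)_+/L$. By (1), all such terms in the first sum together contribute at least $-2\eta tb$.

If $h>0$, the account's first-stage payments sum to $b$. By (5), each approved member of $W_1\setminus T$ can be matched to a distinct approved member of $T\setminus W$, whose price $R$ is at least as large. Hence $\sum_{c\in P_a\cap T}\pi_c\ge b$, and (7) gives
$$E\ge-2\eta tb+3\eta tb>0 .$$

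If $h=0$, then $t=e^{-L}\le\kappa/(4b)\le1/4$, by regularity. By (5), the account approves some member of $T\setminus W$. Its term in the first sum is at least $(1-t)\kappa$. Thus
$$E\ge(1-t)\kappa-2\eta tb-(1-3\eta)tb\ge\tfrac34\kappa-\tfrac14\kappa>0 .\qquad∎$$

### Proof of Theorem 3

We check exposure, size and stability in each case of Mechanism 4. For size and stability, we assume that the run is accurate.

**Case 1.** By Lemma 3, the exposure is at most $(1-\eta)k/n\le\omega$, and $|W|\le k$. For any objection $(S,T)$, summing Lemma 3(3) over $S$ and applying Lemma 3(2) gives
$$|S|\,\frac{(1-\eta)^3k}{2n}\le(1+2\eta)|T| .$$
Since $2(1+2\eta)/(1-\eta)^3<2+\gamma$, the committee is in the $(2+\gamma)$-core. By Proposition 1, it is also in the $(3+\gamma,\sigma)$-core.

**Case 2.** Every funded objection contains a payment of at least $1/n>\sigma$. So every committee is in the $(3+\gamma,\sigma)$-core.

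**Case 3.** *Regularity.* We have $b_0\ge k/(4n)>\omega/4\ge8Q\sigma/\eta$, so $\kappa_0\le2\sigma$. Hence $\kappa_j\le4\sigma$ for all $j\le J$. Also,
$$16Q\sigma^2\le\kappa_jb_j\le16Q\sigma^2/\eta .$$
These bounds imply $b_j/\kappa_j\ge Q$.

Since $\sigma\ge1/n$, we have $b_0/\sigma\le k$. It follows that $b_j/\kappa_j\le b_0/\kappa_0\le k^2\le m^2$. It also follows that $2^J\le4\sigma/\kappa_0\le k$, so $J+1\le L$. Finally, $B\le(1+\eta)nb_0\le k/2$. The accounts are therefore regular.

*Exposure.* By Lemmas 2 and 3 and the triangle inequality, the exposure is at most
$$\sum_{j=0}^J\sqrt{3Q\kappa_jb_j}\le7LQ\sigma/\eta\le\omega .$$

*Size.* The same lemmas give
$$|W|\le\frac{(1+\eta)B}{1-8\eta}+\frac{2B}{1-\eta}\le\frac{(1+\eta)^2(1-10\eta)}{1-8\eta}\,k\le k .$$

*Stability.* Suppose a funded objection violates the $(3+\gamma,\sigma)$-core. Multiply its payments by $1+3\eta$. Every alternative in $T$ now receives $1+3\eta$. Every payment vector has length at most $2\sigma$, so its entries are at most $\kappa_J$.

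Assign each voter's entries of size at most $\kappa_0$ to her account 0. Their sum is at most
$$\frac{(1+3\eta)k}{(3+\gamma)n}\le(1-3\eta)b_0,$$
because $3/(3+\gamma)\le1-16\eta$.

For $j\ge1$, assign her entries in $(\kappa_j/2,\kappa_j]$ to account $j$. Their sum is at most
$$\frac{4\sigma^2}{\kappa_j/2}=\frac{b_j}{2Q}\le(1-3\eta)b_j .$$
All these accounts prefer $T$, which contradicts Lemma 4.

**Privacy, accuracy and running time.** Mechanism 2 makes at most $U/\eta$ sweeps over the unelected alternatives. Each raising step either increases some level or ends the loop that follows an admission. So there are at most $m+m(U+L)/\eta$ raising steps. Mechanism 3 makes $k/\eta$ sweeps. Each sweep or step uses at most $m$ tests. The total is at most $m^2Q$ on every sequence of answers.

Compute the $h_a$ by bisection, and replace each voter's test weight by a nonnegative lower estimate with error at most $\eta/(2n)$. This does not increase the exposure, and it changes each total by at most $\eta/2$. Errors do not accumulate, because the exact weights are determined by the ballot and the previous answers.

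Apply Lemma 1, with $\omega\tau(m^2Q)=\eta/2$. The answers, and hence the committee, are $(\epsilon,\delta)$-DP. The run is accurate with probability at least $1-\beta$, and it takes polynomial time.

Substituting the parameters gives
$$\sigma=\frac{\eta^7}{1024\,L^5\,\tau(m^2Q)},$$
which is the stated bound. Case 1 applies whenever $n\ge2k\tau(m^2Q)/\eta$, which gives the last assertion of the theorem. ∎
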